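# A Sample Lower Bound for Multistage Stochastic Assignment Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sanità and Verberk gave polynomial guarantees for keeping a core allocation of an assignment game steady in two settings: two stages with a distribution that can only be sampled, and many stages with known graphs. We show that these guarantees cannot be combined.

Suppose there are $n$ players and $k$ stages, and an oracle samples the next graph given the past. There is a constant $c>0$ such that, for large $n$ and $2\le k\le c\log n/\log\log n$, every randomized algorithm needs $n^{ck}$ samples to find a first-stage core element within additive error 1. The bound is unconditional. It holds with unit dissatisfaction costs and a single bipartition, even when players only leave. Nested sampling solves the unit-cost problem with $n^{O(k)}$ samples, so in this range of $k$ the exponent is tight up to a constant factor.

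## 1 Introduction

In the *assignment game* of Shapley and Shubik [13], the players are the vertices of a bipartite graph $G=(V,E)$, and a coalition is worth the size of a maximum matching among its members. Write $\nu(G)$ for the matching number. The stable ways to divide $\nu(G)$ form the *core*, which consists of the minimum fractional vertex covers:

$$\operatorname{core}(G)=\{y\in\mathbb R^V_{\ge0}: y_u+y_v\ge1\ \ \forall uv\in E,\ \ 1^\top y=\nu(G)\}.$$

When the graph changes, the allocation may have to change too. Following work on stable matchings [4], Sanità and Verberk [11] ask for core elements that minimize the loss of the players who stay. For two stages and a sampling oracle, they achieve additive error $\varepsilon$ in time polynomial in the instance size, the dissatisfaction costs and $1/\varepsilon$ [11, Theorem 3]. For any number of known graphs with a common bipartition, they give an integral LP of polynomial size [11, Theorem 4].

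We study the common generalization. Let $G_1,\dots,G_k$ be graphs on subsets of $n$ players, all respecting one bipartition. The graph $G_1$ is given and the others are random. A *policy* chooses $y^i\in\operatorname{core}(G_i)$ as a function of $G_1,\dots,G_i$. Given dissatisfaction costs $\lambda\ge0$, the problem is

$$\min\ \mathbb E\Big[\sum_{i=1}^{k-1}\ \sum_{v\in V(G_i)\cap V(G_{i+1})}\lambda_v\,[y^i_v-y^{i+1}_v]^+\Big].\tag{MSAG}$$

Let $\operatorname{val}(y)$ be the minimum over policies with $y^1=y$. We call $y$ *$\varepsilon$-optimal* if $\operatorname{val}(y)$ exceeds the optimum by at most $\varepsilon$. An algorithm may give the oracle any history $G_1,\dots,G_i$ of positive probability, and it receives an independent sample of $G_{i+1}$. It must output an $\varepsilon$-optimal $y$ with probability at least $2/3$. For $k=2$, this is the setting of [11].

The standard bounds for nested sampling grow exponentially with $k$ [6, 12, 14], but a better method might avoid this growth. The lower bound of Kearns, Mansour and Ng [6] concerns general Markov decision processes, in which decisions steer the randomness. Those of Zhang and Sun [15] concern particular algorithms. Recent bounds for stagewise independent programs [7] and for inventory control [9] are polynomial in the horizon. We know of no earlier superpolynomial sample lower bound for (MSAG).

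**Our results.** In Section 3 we prove that, for $\lambda\equiv1$, $\varepsilon=1$, large $n$ and $2\le k\le c\log n/\log\log n$, the sample complexity of (MSAG) is $n^{\Theta(k)}$. The lower bound (Theorem 2) applies to all algorithms, whatever their running time. In particular, no algorithm for (MSAG) uses a number of samples polynomial in $n$, $k$, $\lambda$ and $1/\varepsilon$, and none uses $f(k)\,n^{o(k)}$ samples when $\lambda\equiv1$ and $\varepsilon=1$. The upper bound (Theorem 3) is the standard nested argument, included for comparison. For larger $k$ the lower bound $n^{\Omega(\log n/\log\log n)}$ persists, but we do not determine the sample complexity there.

The difficulty is that each random stage dilutes the effect of the future on the present. We need one stage to multiply the number of samples by a power of $n$ while diluting this effect by only a polylogarithmic factor. Section 2 constructs such a stage, as a minimum-weight closure problem with known constraints and hidden weights.

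The closest earlier construction is due to Behnezhad, Roghani and Rubinstein [2]. They show that estimating the matching number within $\varepsilon n$ takes $\Delta^{\Omega(1/\varepsilon)}$ adjacency-list queries in graphs of maximum degree $\Delta$. We take from them the idea of hiding a long chain of vertex classes behind a hierarchy of small, misleading classes. Their graph is unknown, whereas we can only hide bits on a known graph, so we need a different construction and proof. We use moment matching, as in distribution testing [10], and a percolation argument in the spirit of [1].

### 1.1 Preliminaries

Logarithms are base 2, and $[m]=\{1,\dots,m\}$. For a partial Boolean function $g$, let $R(g)$ be its randomized query complexity with error $1/3$. Inputs in the domain of $g$ are *valid*. The composition $f\circ g$ replaces each input bit of $f$ by a copy of $g$ on its own variables. An input to $f\circ g$ is valid if all copies of $g$, and then $f$, receive valid inputs.

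We use two published results.

**Composition** (Gavinsky, Lee, Santha and Sanyal [5, Corollary 1]). There is an absolute constant $c_0>0$ such that all partial Boolean functions $f,g$ satisfy $R(f\circ g)\ge c_0R(f)\sqrt{R(g)}$. Their statement has error $4/9$ for $f$, which for Boolean $f$ changes only the constant.

**High girth** (Erdős and Sachs [3]). For all integers $\Delta,j\ge3$, there is a $\Delta$-regular graph of girth at least $j$ with at most $\Delta^j$ vertices.

## 2 Hidden Weights

Consider a system of inequalities of the form $z_u\le z_v$ on variables $z_0,\dots,z_m\in[0,1]$. For weights $\alpha\in\{-1,1\}^m$ and $x\in[0,1]$, let

$$\varphi_\alpha(x)=\min\Big\{\sum_{r=1}^m\alpha_rz_r:\ z\text{ satisfies the system},\ z_0=x\Big\}.$$

**Theorem 1.** *For every sufficiently large integer $L$, there are integers $1\le\tau\le m\le2^{150L}$ with $m/\tau\le L^{13}$, a system as above, and a partial function $g:\{-1,1\}^m\to\{-1,1\}$ with $R(g)\ge2^{L/3}$, such that for every valid $\alpha$,*

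$$\varphi_\alpha(x)=\varphi_\alpha(0)+\tau\,g(\alpha)\,x\qquad\forall x\in[0,1].$$

The proof has three steps. We first build two random graph models that agree on every forest with few inspected vertices. We then place them on a known graph of high girth, where they have different numbers of disjoint paths. Lastly, we express this number through $\varphi_\alpha$. Throughout, $L$ is large and

$$M=L^3,\qquad q=\frac1{4L},\qquad\theta=\frac1{12M}.$$

### 2.1 Types

A *kernel pair* consists of a finite probability space $\Omega$ of *types*, a *mark* $\sigma:\Omega\to\{+,-,0\}$, and two symmetric functions $W^0,W^1:\Omega^2\to\mathbb R_{\ge0}$ with

$$\mathbb E_{a'}\,W^b(a,a')=1\qquad\forall a\in\Omega,\ b\in\{0,1\}.\tag{1}$$

Take a forest $F$, a set $U\subseteq V(F)$, and functions $\phi_v:\{+,-,0\}\to\mathbb R$ for $v\in U$. Give the vertices independent types $a_v$, and consider

$$\mathbb E\Big[\prod_{uv\in E(F)}W^b(a_u,a_v)\prod_{v\in U}\phi_v(\sigma(a_v))\Big].\tag{2}$$

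The pair is *$t$-blind* if (2) is the same for $b=0$ and $b=1$ whenever $|U|\le t$. By (1), deleting a leaf outside $U$ does not change (2). We may therefore always assume that all leaves lie in $U$.

**Lemma 1.** *There is a $2^L$-blind kernel pair with $W^0,W^1\le16L$ that has distinct "clean" types $c_{j,s}$, for $0\le j\le L$ and $s\in\{+,-\}$, with the following properties.*

1. *Each clean type has probability at least $1/(16L)$. The other types have total probability at most $8/L^2$.*
2. *We have $\sigma(c_{L,s})=s$, and every other type has mark $0$.*
3. *We have $W^0(c_{i,+},c_{j,-})=0$ for all $i,j$.*
4. *We have $W^1\ge\theta$ on any two consecutive terms of $c_{L,+},\dots,c_{0,+},c_{0,-},\dots,c_{L,-}$.*

*Proof.* We start with two distributions that differ on typical values but share their low moments.

**Claim 1.** *There are finitely supported distributions $\mu_0,\mu_1$ on $[0,3M]$ with the same first three moments, with common mean $\bar\xi\le5$, and with $\mu_i(\{i\})\ge1-4/M$.*

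*Proof.* Give the points $0,1,M,2M,3M$ the respective weights

$$1,\quad-\frac{6M^3}{(M-1)(2M-1)(3M-1)},\quad\frac3{M-1},\quad-\frac3{2M-1},\quad\frac1{3M-1}.$$

These are $6M^3$ times the coefficients of the fourth divided difference, so they annihilate polynomials of degree at most three. The positive and negative parts thus have the same mass, which is at least 1. Normalize them to obtain $\mu_0$ and $\mu_1$, respectively. Then $\mu_0(\{M,3M\})\le4/M$ and $\mu_1(\{2M\})\le2/M$. The latter gives $\bar\xi\le5$. ∎

We now define kernel pairs on spaces $\Omega_0,\dots,\Omega_L$. The space $\Omega_0$ is uniform on $\{c_{0,+},c_{0,-}\}$, and $\sigma_0(c_{0,s})=s$. Set

$$W_0^0(a,a')=2\cdot\mathbf 1[a=a'],\qquad W_0^1(a,a')=2\cdot\mathbf 1[a\ne a'].$$

The space $\Omega_{j+1}$ has two *new* types $c_{j+1,s}$, each with probability $q$ and with mark $s$. With the remaining probability $1-2q$, the type is an *old* type $(a,\xi)$ with mark $0$. Here $a$ is drawn from $\Omega_j$, and $\xi=(\xi^+,\xi^-)$ has independent coordinates given $a$. The coordinate $\xi^s$ is drawn from $\mu_1$ if $\sigma_j(a)=s$, and from $\mu_0$ otherwise.

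Put $\eta(\xi)=1-\theta(\xi^++\xi^-)\in[1/2,1]$. Its conditional mean $\bar\eta=1-2\theta\bar\xi$ does not depend on $a$. Define

$$\begin{aligned}
W^b_{j+1}\big((a,\xi),(a',\xi')\big)&=W^b_j(a,a')\,\frac{\eta(\xi)\,\eta(\xi')}{(1-2q)\,\bar\eta},\\
W^b_{j+1}\big((a,\xi),c_{j+1,s}\big)&=\frac{\theta\,\xi^s}{q},\\
W^b_{j+1}(c_{j+1,s},c_{j+1,s})&=\frac1q\Big(1-\frac{(1-2q)\,\theta\bar\xi}{q}\Big),\\
W^b_{j+1}(c_{j+1,+},c_{j+1,-})&=0.
\end{aligned}$$

These values are nonnegative, since $\theta\bar\xi\le q$. For an old type, the mean in (1) is $\eta(\xi)+\theta(\xi^++\xi^-)=1$. For a new type, the third line makes it 1.

**Claim 2.** *The pair on $\Omega_j$ is $2^j$-blind.*

*Proof.* A forest with at most one leaf has no edges, which settles $j=0$.

Consider (2) on $\Omega_{j+1}$, with $|U|\le2^{j+1}$ and all leaves in $U$. A forest has at least twice as many leaves as vertices of degree at least four. Hence $F$ has at most $2^j$ vertices of degree at least four.

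Condition on which vertices receive new types, and on those types. The probability of this event does not depend on $b$. The remaining vertices induce a forest $F'$ and have independent old types $(a_v,\xi_v)$. Up to a constant independent of $b$, the product in (2) becomes

$$\prod_{uv\in E(F')}W^b_j(a_u,a_v)\prod_{v\in V(F')}P_v(\xi_v).$$

Here $P_v$ is a polynomial of degree at most $\deg_F(v)$ that does not depend on $b$, because each edge at $v$ contributes one affine function of $\xi_v$.

Average over the $\xi_v$ given the $a_v$. This replaces $P_v(\xi_v)$ by a function of $\sigma_j(a_v)$. By Claim 1, that function is constant when $\deg_F(v)\le3$. What remains is a constant multiple of an expression (2) on $\Omega_j$ with at most $2^j$ vertices in $U$. It is independent of $b$ by induction. ∎

We take the pair on $\Omega_L$. The clean types are tracked by identifying a clean type $a\in\Omega_j$ with the old type $(a,\xi)\in\Omega_{j+1}$ for which $\xi^s=\mathbf 1[\sigma_j(a)=s]$. Property 2 is immediate.

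In each step, $\xi$ deviates from this value with probability at most $8/M$. The types that are not clean therefore have total probability at most $8L/M=8/L^2$. Each clean type has probability at least $q(1-2q)^L(1-8/M)^L\ge q/4$. This proves property 1.

Property 3 follows by induction, since $c_{j,s}$ is the only old clean type with a nonzero kernel value to $c_{j+1,s}$. Each value in property 4 is created as $2$ or as $\theta/q$. It is later multiplied by at least $(1-\theta)^{2L}\ge1/2$, so it stays at least $\theta$.

Lastly, every kernel value is at most $4L$ when it is created. It is later multiplied by at most $((1-2q)(1-10\theta))^{-L}\le4$. ∎

### 2.2 Disjoint Paths

Let $\Delta=L^{11}$ and $\ell=\lceil L/\log L\rceil$. Fix a $\Delta$-regular graph $H$ of girth greater than $12\ell$, on $N$ vertices, where

$$\Delta\le N\le\Delta^{12\ell+1}\le2^{140L}.$$

Let $\tau=\lfloor N/(64L)\rfloor$, so that $\tau\ge N/(128L)$.

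A *configuration* gives every vertex of $H$ a mark in $\{+,-,0\}$ and declares every edge open or closed. Let $f$ be the maximum number of vertex-disjoint open paths from vertices marked $+$ to vertices marked $-$. A query reveals one mark or the state of one edge.

For $b\in\{0,1\}$, we draw a configuration from a distribution $\mathcal P_b$ as follows.

- Every vertex receives an independent type $a_v$ from Lemma 1, and the mark $\sigma(a_v)$.
- Independently, every edge is a *candidate* with probability $p=1/L$.
- Given these choices, every candidate $uv$ is independently open with probability $W^b(a_u,a_v)/(16L)$. All other edges are closed.

**Lemma 2.** *With probability $1-O(1/L)$, we have $f\le\tau$ under $\mathcal P_0$ and $f\ge2\tau$ under $\mathcal P_1$.*

*Proof.* Under $\mathcal P_0$, properties 2 and 3 show that every open path from $+$ to $-$ contains a vertex whose type is not clean. The expected number of such vertices is at most $8N/L^2$. Markov's inequality gives the first statement.

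Now consider $\mathcal P_1$, and number the types in property 4 as $0,\dots,2L+1$. Subsample the vertices of type $i$ to obtain a set $U_i$ that contains each vertex of $H$ with probability exactly $\rho=1/(16L)$. Subsample the open edges between $U_i$ and $U_{i+1}$, so that each edge of $H$ between these sets is *retained* with probability exactly $p\theta/(16L)$. All subsampling is independent. Direct the retained edges from $U_i$ to $U_{i+1}$.

Given $v\in U_i$, its outdegree $d^+(v)$, if $i\le2L$, and its indegree $d^-(v)$, if $i\ge1$, are binomial with mean

$$D=\Delta\rho\,\frac{p\theta}{16L}=\frac{L^5}{3072}\ge L^4.$$

Let $\Xi$ be the sum of $|d/D-1|$ over all these indegrees and outdegrees $d$. Then $\mathbb E\,\Xi\le2N/\sqrt D\le2N/L^2$. By the inequalities of Markov and Chebyshev, with probability $1-O(1/L)$ we have

$$\Xi\le\rho N/4\qquad\text{and}\qquad|U_0|\ge3\rho N/4.$$

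Let $Z\subseteq\bigcup_iU_i$ meet every retained directed path from $U_0$ to $U_{2L+1}$. Let $X$ be the set of vertices reachable from $U_0\setminus Z$ by retained directed paths that avoid $Z$. Then $X$ misses $U_{2L+1}$, and every retained edge with tail in $X$ has its head in $Y=(X\cup Z)\setminus U_0$. Hence

$$\sum_{v\in X}d^+(v)\le\sum_{v\in Y}d^-(v),$$

which gives $|X|\le|Y|+\Xi$. Since $|Y|=|X|+|Z|-|U_0|$, we obtain

$$|Z|\ge|U_0|-\Xi\ge\rho N/2\ge2\tau.$$

The vertices of $U_0$ are marked $+$ and those of $U_{2L+1}$ are marked $-$. Menger's theorem now gives $f\ge2\tau$. ∎

**Lemma 3.** *For every deterministic adaptive algorithm with at most $t\le2^{L/3}$ queries, the transcripts under $\mathcal P_0$ and $\mathcal P_1$ have total variation distance $o(1)$ as $L\to\infty$.*

*Proof.* We strengthen each edge query so that it also reveals whether the edge is a candidate.

**Claim 3.** *Under either distribution, the queried candidates contain a cycle with probability at most $12\ell t^2p^\ell$.*

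*Proof.* A vertex is *touched* once an incident edge has been queried. Suppose the queried candidates contain a cycle. It has more than $12\ell$ edges, so we can cut it into at least 12 consecutive segments, each with between $\ell$ and $2\ell$ edges.

Let $P$ be the segment whose first query comes last. Before any edge of $P$ is queried, both neighboring segments contain touched vertices, say $u$ and $v$. The part of the cycle from $u$ through $P$ to $v$ has at most $6\ell$ edges. By the girth, it is the only $u$–$v$ path in $H$ of length at most $6\ell$. At the moment when the later of $u$ and $v$ is first touched, this path contains $\ell$ consecutive unqueried edges, all of which are candidates.

Number the touched vertices in order of first touch. There are at most $2t^2$ pairs of numbers, and at most $6\ell$ positions for $\ell$ consecutive edges on the short path between the corresponding vertices. Fix a pair and a position. Once both vertices are touched, the transcript determines these $\ell$ edges, if they exist. If none has been queried, they are all candidates with conditional probability $p^\ell$. A union bound proves the claim. ∎

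Since $p^\ell\le2^{-L}$, the bound in Claim 3 is $o(1)$. It remains to show that a transcript whose candidates form a forest is equally likely under both distributions. Up to a factor independent of $b$, its probability is

$$\mathbb E\Big[\prod_{uv\text{ open}}\frac{W^b(a_u,a_v)}{16L}\prod_{uv\text{ closed candidate}}\Big(1-\frac{W^b(a_u,a_v)}{16L}\Big)\prod_v\mathbf 1[\sigma(a_v)=\text{answer at }v]\Big],$$

where the products run over queried edges and vertices. Expanding the middle product gives a linear combination of expressions (2) with $|U|\le t\le2^L$. By Lemma 1, these do not depend on $b$. ∎

### 2.3 Order Constraints

**Lemma 4.** *There is a system on $z_0,\dots,z_m$ with $\tau\le m\le5N\Delta$, and a map from configurations to weights $\alpha\in\{-1,1\}^m$, such that each weight is determined by at most one query. Moreover, $\varphi_\alpha$ is affine, with slope $-\tau$ if $f\le\tau$ and slope $\tau$ if $f\ge2\tau$.*

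*Proof.* We use the classical connection between cuts and closures [8]. Build a network with source $S$, sink $T$, and nodes $v^{\rm in},v^{\rm out}$ for every vertex $v$ of $H$. Its arcs are:

- $v^{\rm in}v^{\rm out}$, with capacity 1;
- $u^{\rm out}v^{\rm in}$ for both orientations of every edge $uv$, with capacity $\mathbf 1[uv\text{ is open}]$;
- $Sv^{\rm in}$, with capacity $\mathbf 1[v\text{ is marked }+]$;
- $v^{\rm out}T$, with capacity $\mathbf 1[v\text{ is marked }-]$.

There are $N(\Delta+3)$ arcs, and the minimum cut has value $f$. Write $\kappa_e$ for the capacity of arc $e$.

For now, all variables are binary. Introduce a variable $z_u$ for each node $u\ne T$. For each arc $e=uv$ with $v\ne T$, introduce a variable $z_e$ with $z_e\le z_u$ and $z_e\le z_v$. For arcs into $T$, read $z_e$ as $0$. With $z_S$ fixed, the minimum of $\sum_{e=uv}\kappa_e(z_u-z_e)$ is $fz_S$.

Add variables $x$ and $z'$, with $z'\le x$ and $z'\le z_S$, and consider the objective

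$$\sum_{e=uv}2\kappa_e(z_u-z_e)\;-\;2\tau z_S\;+\;2\tau(x-z')\;-\;\tau x.\tag{3}$$

For fixed $x\in\{0,1\}$, its minimum is

$$\varphi(x)=\min_{z_S\in\{0,1\}}\big(2(f-\tau)z_S+2\tau[x-z_S]^+\big)-\tau x.$$

Thus $\varphi(0)=\min\{0,2(f-\tau)\}$ and $\varphi(1)=\min\{2\tau,2(f-\tau)\}-\tau$. The difference $\varphi(1)-\varphi(0)$ is $-\tau$ when $f\le\tau$, and $\tau$ when $f\ge2\tau$.

Write $2\kappa_e=1+(2\kappa_e-1)$. Then (3) is a sum of $m$ terms, each a variable times $\pm1$, where

$$\tau\le m\le4N(\Delta+3)+5\tau\le5N\Delta.$$

Each sign is constant or is determined by one query. Give each term its own copy of its variable, and force all copies of a variable to be equal by pairs of inequalities. Call the copies $z_1,\dots,z_m$, and let $z_0=x$. This defines the system and $\alpha$.

Now allow values in $[0,1]$. A feasible point is the average of its level sets, which are feasible binary points. A fraction $x$ of these have $z_0=1$. Hence $\varphi_\alpha(x)\ge(1-x)\varphi(0)+x\varphi(1)$. A convex combination of two binary minimizers attains this bound. ∎

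*Proof of Theorem 1.* Define $g$ on the weights of configurations with $f\le\tau$ or $f\ge2\tau$, as the sign of the slope of $\varphi_\alpha$. By Lemmas 2 and 4, a randomized algorithm for $g$ distinguishes $\mathcal P_0$ from $\mathcal P_1$ with advantage $1/3-o(1)$, using no more queries. Fixing its random bits and applying Lemma 3 shows that $R(g)\ge2^{L/3}$. Finally, $m\le5N\Delta\le2^{150L}$ and $m/\tau\le640L^{12}\le L^{13}$. ∎

## 3 Implicit Distribution

### 3.1 Hardness

**Theorem 2.** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$ and all $2\le k\le c\log n/\log\log n$. Every randomized algorithm that finds a 1-optimal first-stage core element of (MSAG) with probability at least $2/3$ makes at least $n^{ck}$ oracle calls in the worst case. This remains true under all of the following restrictions:*

- *$\lambda_v=1$ for every player;*
- *each $G_{i+1}$ is an induced subgraph of $G_i$;*
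- *the graphs form a Markov chain, and every transition rule except the last is known to the algorithm.*

We will run one copy of the system from Theorem 1 in each stage, so that the slopes produced by the next stage act as the weights of the current one.

First we encode such systems as cores. A *block* is a copy of $K_{w,w}$, with side $P$ in the first class of the bipartition and side $Q$ in the second. It has *state* $z$ if all players in $P$ receive $z$ and all players in $Q$ receive $1-z$. To *guard* a player, we attach two new leaves to it, called its guards.

**Lemma 5.**

1. *Let a graph consist of blocks $(P_u,Q_u)$ and some additional edges, each between a set $Q_u$ and a set $P_v$. Its core consists of the choices of states $z_u\in[0,1]$ with $z_u\le z_v$ for every such edge.*
2. *Let a graph consist of one block and one further leaf. In its core the leaf receives 0. The state is 0 if the leaf is attached to $Q$, and 1 if it is attached to $P$.*
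3. *Let $G'$ arise from $G$ by deleting all guarded players and their guards. Then $\operatorname{core}(G)$ is $\operatorname{core}(G')$, extended by 1 on guarded players and 0 on guards.*

*Proof.* In part 1, the blocks contain a perfect matching of the graph, so a core element gives exactly $w$ to each block. Every edge of a block lies in a perfect matching of that block, and is therefore tight. So the block has a state. An edge between $Q_u$ and $P_v$ is covered exactly when $(1-z_u)+z_v\ge1$.

In part 2, the matching number is $w$, and the block needs all of it. The leaf thus receives 0 and its neighbor receives 1.

In part 3, $\nu(G)$ equals $\nu(G')$ plus the number of guarded players. A core element therefore gives exactly $\nu(G')$ to $G'$, and exactly 1 to each guarded player together with its guards. To cover both guard edges, this unit must go to the guarded player. Conversely, every such extension is a fractional cover of size $\nu(G)$. ∎

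*Proof of Theorem 2.* Let $c=1/3000$, $L=\lfloor(\log n)/160\rfloor$ and $h=k-1$. For large $n$, we have $h\le L/(13\log L)$. Take $m$, $\tau$, $g$ and the system from Theorem 1, and set

$$\gamma=\tau/m\le1,\qquad w=3L^{13h}.$$

Then $w\gamma^h\ge3$ and $w\le3\cdot2^L$.

Let $g_1=g$ and $g_{i+1}=g_i\circ g$. By the composition theorem,

$$R(g_h)\ge(c_02^{L/6})^{h-1}\,2^{L/3}\ge2^{Lh/7}\ge n^{ck}.\tag{4}$$

A valid input of $g_h$ is a table of signs $\alpha(r_1,\dots,r_h)$ indexed by $[m]^h$. Extend it to shorter sequences by

$$\alpha(r_1,\dots,r_i)=g\big(\alpha(r_1,\dots,r_i,1),\dots,\alpha(r_1,\dots,r_i,m)\big).$$

The value of $g_h$ is then $\alpha(\emptyset)$. We turn the table into an instance of (MSAG) with $\lambda\equiv1$.

- *First-stage graph.* Level 0 consists of one block, the *root*. For $i\in[h]$, level $i$ consists of blocks $B^i_1,\dots,B^i_m$. On each level $i\ge1$, encode the system by edges as in Lemma 5, with $B^i_r$ representing $z_r$. Inequalities involving $z_0$ are installed once for every block of level $i-1$, with that block representing $z_0$.

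  Add a *pin* $\pi_{1}$ adjacent to one $Q$-player of each block of level $h$, and a pin $\pi_{-1}$ adjacent to one $P$-player of each such block. Guard both pins and all players of levels $2,\dots,h$. Add isolated players labeled $(i,r)$, for $i\in[h]$ and $r\in[m]$.

- *From stage $i$ to stage $i+1$.* Draw $r_i\in[m]$ uniformly and independently. Remove the remaining block of level $i-1$, all blocks of level $i$ except $B^i_{r_i}$, and all labels $(i,r)$ with $r\ne r_i$.

  If $i<h$, also remove the guards of level $i+1$. If $i=h$, remove all guards and keep only the pin $\pi_{\alpha(r_1,\dots,r_h)}$.

The graph $G_1$ is bipartite and does not depend on the table. It has at most $20whm\le2^{160L}\le n$ players, and we pad it to $n$ with isolated players. Each graph determines the history through its labels, so the process is Markov. Only the last transition depends on the table, and an oracle call can be simulated by reading at most one entry.

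By Lemma 5, a core element in stage $i\le h$ amounts to a feasible point $(z_0,\dots,z_m)$ of the system. Here $z_0$ is the state of the remaining block of level $i-1$, and $z_r$ is the state of $B^i_r$.

The losses in a transition are as follows. A block that loses its guards loses $w$ in total, whatever its new state. The surviving pin loses 1 in the last transition. If $B^i_{r_i}$ moves from state $x$ to state $x'$, it loses $w|x-x'|$. No other remaining player loses anything, so only this last term depends on the policy.

**Claim 4.** *Fix $r_1,\dots,r_i$ with $1\le i\le h$, and suppose $B^i_{r_i}$ has state $x$ in stage $i$. The minimum conditional expected loss in transitions $i,\dots,h$ is*

$$w\gamma^{h-i}\,\alpha(r_1,\dots,r_i)\,x+C,$$

*where $C$ does not depend on the stage-$i$ allocation.*

*Proof.* We use backward induction. Let $i=h$. If the table entry is $1$, the new state is 0 and the block loses $wx$. If it is $-1$, the new state is 1 and the block loses $w-wx$.

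Let $i<h$. In stage $i+1$, the policy chooses a feasible point $z$, whose coordinate $z_0=x'$ is the new state of $B^i_{r_i}$. By induction, the expected loss in later transitions is a constant plus

$$\frac{w\gamma^{h-i-1}}m\sum_{r=1}^m\alpha(r_1,\dots,r_i,r)\,z_r.$$

By Theorem 1, its minimum for fixed $x'$ is a constant plus $w\gamma^{h-i}\alpha(r_1,\dots,r_i)\,x'$. We must add $w|x-x'|$. Since $\gamma\le1$, the choice $x'=x$ minimizes the sum. ∎

Apply Claim 4 with $i=1$, and then Theorem 1 once more. Among first-stage core elements whose root has state $x$, the minimum of $\operatorname{val}$ is a constant plus $w\gamma^h\alpha(\emptyset)\,x$.

Since $w\gamma^h\ge3$, a 1-optimal element has $x\le1/3$ when $\alpha(\emptyset)=1$, and $x\ge2/3$ when $\alpha(\emptyset)=-1$. An algorithm for (MSAG) therefore computes $g_h$ with at most one query per oracle call. The theorem follows from (4). ∎

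The same proof applies when absolute differences replace the positive parts in (MSAG), since this only doubles the terms that depend on the policy. For larger $k$, repeating the last graph preserves the lower bound $n^{\Omega(\log n/\log\log n)}$.

### 3.2 SAA Algorithm

Nested sample average approximation (SAA) matches Theorem 2 up to the constant in the exponent. The argument is standard [6, 12].

**Theorem 3.** *Let $\Lambda=\sum_v\lambda_v$ and $K=\lceil36k^4\Lambda^2n/\varepsilon^2\rceil$. With at most $kK^{k-1}$ oracle calls, one can find an $\varepsilon$-optimal first-stage core element of (MSAG) with probability at least $2/3$. For $\lambda\equiv1$, $\varepsilon=1$ and $k\le n$, this is $n^{O(k)}$ calls.*

*Proof.* We may assume $\Lambda>0$. First we show that integral policies suffice, extending the integrality found in [11].

Draw one threshold $\vartheta$ uniformly from $(0,1)$. In every stage, round $y_v$ to $\mathbf 1[y_v\ge\vartheta]$ on the first class of the bipartition, and to $\mathbf 1[y_v\ge1-\vartheta]$ on the second. A core element becomes a vertex cover of expected size $\nu(G)$, and hence almost surely a minimum one. Each term $[y^i_v-y^{i+1}_v]^+$ is preserved in expectation. So some optimal policy is integral.

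For a history of length $i$ and an integral $y\in\operatorname{core}(G_i)$, let $J_i(y)\in[0,k\Lambda]$ be the minimum expected future loss over integral policies. Then $J_k=0$, and

$$J_i(y)=\mathbb E\Big[\min_{y'}\Big(\sum_{v\in V(G_i)\cap V(G_{i+1})}\lambda_v[y_v-y'_v]^++J_{i+1}(y')\Big)\Big],$$

where $y'$ ranges over the integral core elements of $G_{i+1}$. Define $\widehat J_i$ by the same recursion, replacing each conditional expectation by an average over $K$ fresh samples. This takes at most $kK^{k-1}$ calls.

Let $e_i$ be the largest value of $\mathbb E\max_y|\widehat J_i(y)-J_i(y)|$ over all histories of length $i$. There are at most $2^n$ choices of $y$. Hoeffding's maximal inequality therefore gives

$$e_i\le e_{i+1}+k\Lambda\sqrt{\frac{\ln2^{n+1}}{2K}}\le e_{i+1}+k\Lambda\sqrt{n/K}.$$

Hence $e_1\le k^2\Lambda\sqrt{n/K}\le\varepsilon/6$. By Markov's inequality, $\max_y|\widehat J_1(y)-J_1(y)|\le\varepsilon/2$ with probability at least $2/3$. In that case any minimizer of $\widehat J_1$ is $\varepsilon$-optimal, because $\operatorname{val}\le J_1$ and $\min J_1$ is the optimum. ∎
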